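\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\mathsf{supp}\,}
\newcommand{\PP}{\mathbb{P}}
\begin{document}

\title{Exact consensus time and hidden polarization for opinion dynamics with local average random interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the last stage of consensus formation in the model of Gianfelice and Scola. Here $N$ agents average their opinions through random channels, each open with a probability $p(x)$ that depends on the distance $x$ between the two opinions one step earlier. We assume equal confidence weights, i.i.d.\ non-degenerate initial opinions, and a positive, log-concave, sufficiently regular $p$ with $1-p(x)\sim cx^{\alpha}$ as $x\downarrow0$, where $\alpha\geq1$. We determine the asymptotic law of the first time at which all opinions are exactly equal. It is concentrated on two integers at bounded distance from $\log\log N/\log\lambda$, where $\lambda=(1+\sqrt{1+4\alpha})/2$ is the exact order of convergence of the infinite system. When $p'(0)<0$, $\lambda$ is the golden ratio. In this case we also prove that consensus is preceded by complete polarization: for every atomless initial law, the opinions rescaled by their diameter split into exactly two parties, and the finite system stays split at least until three steps before consensus. For symmetric atomless initial laws, the infinite system splits in this way if and only if $\alpha<2$.
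\end{abstract}

\tableofcontents

\bigskip
\begin{description}
\item[AMS subject classification:] {\small 91D30, 60J20, 60F05, 37N40.}
\item[Keywords and phrases:] {\small Opinion dynamics, consensus time, polarization, superlinear convergence, mean-field limit, replicator equation.}
\end{description}

\section{Introduction, notations and results}

Many models of opinion dynamics let each agent move to the average opinion of the agents it is in contact with, contacts being favoured by similarity. The prototype is the bounded confidence model of Krause \cite{Kr}, \cite{HK}. For its random variants the first problem is whether the opinions converge. This is settled in \cite{TL} for a large class of models which includes link failures, and in \cite{CCMB} for heterogeneous agents with random interactions.

Gianfelice and Scola \cite{GS} introduced a variant with two distinctive features. Every directed channel is opened at random, with a probability that decreases with the distance between the two opinions. Moreover, the channels lag behind the opinions: those used at time $t$ are drawn from the opinions at time $t-1$. They obtain consensus, with a geometric bound on the rate, when the initial opinions are close enough to communicate. They also derive a deterministic evolution, which they call monokinetic, in the limit of many agents.

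In this paper we ask how this model completes its approach to consensus. When do the opinions become exactly equal, and what does the remaining disagreement look like just before?

The first question makes sense because, with equal weights, one step with all channels open produces exact consensus. Only closed channels keep the agents apart. If $w_t$ is the diameter of the opinions and $1-p(x)\sim cx^\alpha$, this suggests
\[
w_{t+1}\approx w_t\,w_{t-1}^{\alpha}\ .
\]
For $\alpha=1$ this is the error recursion of the secant method, whose order is the golden ratio. The upper bound is easy. The lower bound requires that successive opinion profiles do not decorrelate, and this leads to the second question. Its answer is that, when $p$ has a corner at the origin, a population which is agreeing at doubly exponential speed is at the same time splitting into two parties on the scale of its own diameter.

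The closest earlier results on rates concern blurring mean shift, that is, deterministic kernel averaging without lag \cite{Ch}. Carreira-Perpi\~n\'an \cite{CP} showed that under a Gaussian kernel a Gaussian population stays Gaussian and contracts with order three. Yamasaki and Tanaka \cite{YT} prove convergence and upper bounds on the rate for finite data sets and a wide class of kernels, and large-sample limit theorems are given in \cite{CFHH}. Exact consensus times have been studied for pairwise averaging in \cite{KP}, and for two-opinion protocols, which also have a final phase of order $\log\log N$, in \cite{BP}. The idea of magnifying a vanishing disagreement appears in \cite{DVZ} for linear averaging, where the limit profile is an eigenvector. To our knowledge, neither the law of the consensus time nor the two-party limit proved here has been obtained before, and the latter seems to have no known counterpart for the dynamics without lag.

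The proofs use three classical ideas: log-concave kernels preserve order \cite{Ka}, the mean payoff increases along a replicator equation with symmetric payoffs \cite{HS}, and sums of independent variables are anti-concentrated \cite{Ro}. The main new observation is that, for $\alpha=1$, the \emph{gaps} between opinions obey a delayed replicator equation, up to summable errors. Its payoff is the covariance of the Brownian bridge, and it selects a single gap.

\subsection{Notations}

For $Y\in\mathbb{R}^N$ we write $\bar Y:=N^{-1}\sum_vY_v$ and $W(Y):=\max_vY_v-\min_vY_v$. For bounded functions $f,g$ on $(0,1)$ we write $W(f):=\sup f-\inf f$, $\langle f\rangle:=\int_0^1f$ and
\begin{equation}
\Cov(f,g):=\frac12\int_0^1\!\!\int_0^1\big(f(s)-f(s')\big)\big(g(s)-g(s')\big)\,ds\,ds'\ .\label{cov}
\end{equation}
This is positive if $f$ and $g$ are both non-decreasing and non-constant.

The letter $C$ denotes a positive constant which may change from line to line and depends only on the function $p$ and the law $\mu$ introduced below. We write $f\asymp g$ if $C^{-1}g\leq f\leq Cg$, and $f=e^{O(\varepsilon)}g$ if $e^{-C\varepsilon}g\leq f\leq e^{C\varepsilon}g$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

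\subsection{Description of the model and results}

\subsubsection{Beliefs and communication channels dynamics}

We consider the model of \cite{GS} with all confidence weights equal to one. The agents $v\in\{1,\dots,N\}$ hold opinions $X_v(t)\in[0,1]$. As for the two-step chain of \cite{GS}, we set $X(-1):=X(0)$. For $t\geq0$, conditionally on the past, the variables $\omega_{u,v}(t)\in\{0,1\}$ are independent, with
\begin{equation}
\PP\{\omega_{u,v}(t)=1\mid\text{past}\}=p\big(|X_u(t-1)-X_v(t-1)|\big)\ ,
\end{equation}
and
\begin{equation}
X_v(t+1):=\frac{\sum_u\omega_{u,v}(t)X_u(t)}{\sum_u\omega_{u,v}(t)}\ .
\end{equation}
The channel $(u,v)$ is \emph{open} if $\omega_{u,v}=1$ and \emph{closed} otherwise. Consensus configurations are absorbing, and the \emph{consensus time} is
\[
T_N:=\inf\{t\geq0:W(X(t))=0\}\ .
\]
The following two assumptions are in force throughout the paper.

\begin{assumption}\label{ap}
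$p=e^{-\psi}$, where $\psi\in C^1([0,1])\cap C^2((0,1])$ is convex and $\psi(0)=0$. There are $c>0$ and $\alpha\geq1$ such that one of the following holds:
\begin{itemize}
\item $\alpha=1$, $\psi'(0)=c$ and $\psi''$ is bounded;
\item $\alpha>1$, $\psi'(0)=0$ and $\psi''(x)=e^{O(x)}c\alpha(\alpha-1)x^{\alpha-2}$ on $(0,1]$.
\end{itemize}
\end{assumption}

Examples are $e^{-cx^\alpha}$ and, for $c<1$, $1-cx^\alpha$. The logistic smoothing $(1+e^{-bR})/(1+e^{b(x-R)})$, $b>0$, of Krause's threshold is an example with $\alpha=1$. The probability $k(x):=1-p(|x|)$ that a channel is closed satisfies, on $[-1,1]$,
\begin{equation}
k(x)\asymp|x|^\alpha,\qquad|k'(x)|\leq C|x|^{\alpha-1}\ \ (x\neq0),\qquad k(x)\sim c|x|^\alpha\ \ (x\to0)\ .\label{k}
\end{equation}

\begin{assumption}\label{amu}
The $X_v(0)$ are i.i.d.\ with a law $\mu$ on $[0,1]$ which is not a Dirac mass.
\end{assumption}

Let $x_0:(0,1)\to[0,1]$ be the right-continuous quantile function of $\mu$. We realize the initial opinions as $X_v(0)=x_0(U_v)$, where the \emph{ranks} $U_v$ are independent and uniform on $(0,1)$.

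\subsubsection{Monokinetic evolution}

In the infinite system the agent of rank $s$ has opinion $x_t(s)$, where $x_{-1}:=x_0$ and
\begin{equation}
x_{t+1}(s):=F_t(x_{t-1}(s))\ ,\qquad F_t(x):=\frac{\int_0^1p(|x-x_{t-1}(s')|)\,x_t(s')\,ds'}{\int_0^1p(|x-x_{t-1}(s')|)\,ds'}\ .\label{mf}
\end{equation}
The joint laws of $(x_{2t-1},x_{2t})$ form an orbit of the map $\Theta_\#$ of \cite{GS}. We shall see that each $x_t$ is non-decreasing and non-constant, so we can set
\[
w_t:=W(x_t)\ ,\qquad z_t:=\frac{x_t-\inf x_t}{w_t}\ ,\qquad\Lambda_t:=\Cov(z_{t-1},z_t)\in(0,\tfrac14]\ .
\]
Finally, let
\[
q_t:=\int_0^1\!\!\int_0^1k\big(x_t(s)-x_t(s')\big)\,ds\,ds'\ ,\qquad\lambda:=\frac{1+\sqrt{1+4\alpha}}2\ ,\qquad\varphi:=\frac{1+\sqrt5}2\ .
\]
Thus $q_t$ is the fraction of closed channels generated by $x_t$. Note that $\lambda^2=\lambda+\alpha$ and $\lambda\geq\varphi$.

\subsubsection{Results for the finite system}

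\begin{theorem}\label{time}
Under Assumptions \ref{ap} and \ref{amu},
\begin{equation}
\lim_{N\to\infty}\ \sup_{t\geq0}\Big|\PP\{T_N\leq t+2\}-\exp(-N^2q_t)\Big|=0\ .\label{law}
\end{equation}
Moreover, let $\kappa=\kappa(p,\mu)>0$ be the constant of Theorem \ref{order} below, and let $j_N$ be an integer nearest to $\log(2\kappa^{-1}\log N)/\log\lambda$. Then w.h.p.\ $T_N\in\{j_N+2,\,j_N+3\}$.
\end{theorem}

For $t<T_N$ define the rescaled opinions $Z_v(t):=(X_v(t)-\min_uX_u(t))/W(X(t))$.

\begin{theorem}\label{finite}
Suppose in addition that $\alpha=1$ and that $\mu$ has no atoms. Then
\begin{equation}
\lim_{N\to\infty}\ \sup_{t\geq0}\Big|\PP\{T_N\leq t+2\}-\exp\big(-N^2e^{-\kappa\varphi^t}\big)\Big|=0\ .\label{law1}
\end{equation}
Moreover, there is $m\in(0,1)$ with the following property. For every $\varepsilon>0$ there is $t_0$, independent of $N$, such that w.h.p.
\[
\big|Z_v(t)-\mathbf 1_{\{U_v>m\}}\big|\leq\varepsilon
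\]
for all $t_0\leq t\leq T_N-3$ and all agents $v$ with $|U_v-m|\geq\varepsilon$.
\end{theorem}

\subsubsection{Results for the very large system}

\begin{theorem}\label{order}
Under Assumptions \ref{ap} and \ref{amu}, $w_t$ is non-increasing and, for $t\geq0$,
\begin{equation}
w_{t+1}\asymp\Lambda_tw_tw_{t-1}^\alpha\ ,\qquad\Lambda_t\geq e^{-C\alpha^{t/2}}\ ,\qquad C^{-1}(\Lambda_tw_t)^\alpha\leq q_t\leq Cw_t^\alpha\ .\label{three}
\end{equation}
There is $\kappa>0$ such that both $-\alpha\log w_t$ and $-\log q_t$ are equal to $\kappa\lambda^t+O(\alpha^{t/2})$.
\end{theorem}

Since $\sqrt\alpha<\lambda$, the order of convergence is exactly $\lambda$.

\begin{theorem}\label{two}
Suppose in addition that $\alpha=1$ and that $\mu$ has no atoms. Then there is $m\in(0,1)$ such that
\[
\lim_{t\to\infty}z_t(s)=\mathbf 1_{\{s>m\}}\qquad\text{for all }s\neq m\ .
\]
Moreover, $w_{t+1}/(w_tw_{t-1})\to2cm(1-m)$ and $-\log q_t=\kappa\varphi^t+o(1)$.
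\end{theorem}

So the rescaled opinion law tends to $m\delta_0+(1-m)\delta_1$, however smooth or unimodal $\mu$ is. Some hypothesis on atoms is needed: if $\mu$ is symmetric with an atom at its centre, that atom stays at the centre for ever. The last result locates the threshold for polarization at $\alpha=2$.

\begin{theorem}\label{alpha}
Let Assumptions \ref{ap} and \ref{amu} hold and let $\mu$ have no atoms.
\begin{enumerate}
\item If $1<\alpha<2$ and $\mu$ is symmetric about its mean, then $z_t(s)\to\mathbf 1_{\{s>1/2\}}$ for $s\neq1/2$.
\item If $\alpha=2$, then $z_{2t}$ and $z_{2t+1}$ converge uniformly. Each limit is the image of $z_0$ under an increasing bi-Lipschitz map, so its law has no atoms.
\item If $\alpha>2$ and $\mu$ is symmetric about its mean, then $z_t(s)\to1/2$ for all $s\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not treat unequal confidence weights, functions $p$ that vanish or are not log-concave, or the limit profile of a non-symmetric $\mu$ when $\alpha\notin\{1,2\}$. We obtain no rate of polarization, and no closed formula for $\kappa$ or, in general, for $m$.
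\end{remark}

\section{Finite system evolution}

In this section we deduce Theorems \ref{time} and \ref{finite} from Theorems \ref{order} and \ref{two}. The latter are proved in Section \ref{large}, without any reference to the finite system.

Let $\mathcal F_t$ be generated by the ranks and by $\omega(0),\dots,\omega(t-1)$, so that $X(t)$ is $\mathcal F_t$-measurable. Set
\[
\sigma_t:=w_t^\alpha\ ,\qquad n=n_N:=\min\{t\geq0:\sigma_t\leq N^{-7/5}\}\ .
\]
By Theorem \ref{order}, $\lambda^n\asymp\log N$ and $\log\sigma_{t+1}/\log\sigma_t\to\lambda$. Since $\lambda>1.618$ and $\alpha/\lambda=\lambda-1$, for large $N$ we have
\begin{equation}
\sigma_{n-2}\geq N^{-9/10},\quad\sigma_{n-1}>N^{-7/5},\quad\sigma_{n-1}^\alpha\leq N^{-4/5},\quad\sigma_{n+1}\leq N^{-11/5}.\label{scales}
\end{equation}
Since $n\alpha^{n/2}=o(\lambda^n)$, (\ref{three}) also gives, for any fixed $C\geq1$,
\begin{equation}
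\prod_{t=0}^n\frac C{\Lambda_t}=N^{o(1)}\ .\label{prod}
\end{equation}

\subsection{Comparison with the monokinetic evolution}

For a given $t$ put
\[
A_v:=\frac1N\sum_u(1-\omega_{u,v}(t))\big(X_u(t)-\bar X(t)\big)\ ,\qquad B_v:=\frac1N\sum_u(1-\omega_{u,v}(t))\ .
\]
Then
\begin{equation}
X_v(t+1)-\bar X(t)=-\frac{A_v}{1-B_v}\ ,\qquad|X_v(t+1)-\bar X(t)|\leq B_v\,W(X(t))\ .\label{AB}
\end{equation}
The inequality holds because $\bar X(t)$ is a convex combination, with weights $1-B_v$ and $B_v$, of the averages over the open and the closed channels into $v$.

Let $\hat X_v(t):=x_t(U_v)$. Since $w_t$ becomes much smaller than the sampling error of the mean, we compare $X(t)$ and $\hat X(t)$ only up to translations.

\begin{proposition}\label{track}
There are events $\mathcal E_N\in\mathcal F_n$ with $\PP(\mathcal E_N)\to1$ on which
\begin{gather}
e_t:=W\big(X(t)-\hat X(t)\big)/w_t\leq N^{-1/30}\ ,\qquad-1\leq t\leq n\ ,\label{e}\\
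\sum_{u,v}k\big(X_u(n)-X_v(n)\big)=(1+o(1))N^2q_n\ ,\label{qn}\\
\frac1N\sum_uX_u(n-1)\big(X_u(n)-\bar X(n)\big)\geq\frac12\Lambda_nw_{n-1}w_n\ .\label{ecov}
\end{gather}
\end{proposition}

\begin{proof}
We have $e_{-1}=e_0=0$. Fix $0\leq t\leq n-1$ and put $\delta:=N^{-1/25}$. In analogy with (\ref{AB}), $x_{t+1}(s)-\langle x_t\rangle=-a(s)/(1-b(s))$, where
\begin{align*}
a(s)&:=\int_0^1k\big(x_{t-1}(s')-x_{t-1}(s)\big)\big(x_t(s')-\langle x_t\rangle\big)\,ds'\ ,\\
b(s)&:=\int_0^1k\big(x_{t-1}(s')-x_{t-1}(s)\big)\,ds'\ .
\end{align*}
Here $|a|\leq C\sigma_{t-1}w_t$ and $1-b\geq p(1)$. We work on the event $\{e_{t-1},e_t\leq1\}\in\mathcal F_t$, on which $W(X(t-1))\leq2w_{t-1}$ and $W(X(t))\leq2w_t$. There are three sources of error.

\emph{Channels.} Given $\mathcal F_t$, the channels are closed independently, with probabilities at most $C\sigma_{t-1}$. By Bernstein's inequality \cite{BLM},
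\[
|A_v-\mathbb E[A_v|\mathcal F_t]|\leq\delta\sigma_{t-1}w_t\ ,\qquad|B_v-\mathbb E[B_v|\mathcal F_t]|\leq\delta\sigma_{t-1}\ ,
\]
except with probability at most $4\exp(-N\sigma_{t-1}\delta^2/C)$. By (\ref{scales}) this is at most $4\exp(-N^{1/50}/C)$. In particular $1-B_v\geq p(1)/2$.

\emph{Previous errors.} By (\ref{k}), replacing $X$ by $\hat X$ in these two conditional expectations changes them by at most $C(e_{t-1}+e_t)\sigma_{t-1}w_t$ and $Ce_{t-1}\sigma_{t-1}$, respectively.

\emph{Sampling.} By Hoeffding's inequality \cite{BLM}, the average of the $\hat X_u(t)$ is within $\delta w_t$ of $\langle x_t\rangle$. After this replacement, the same inequality, conditionally on $U_v$, shows that the two sums are within $C\delta\sigma_{t-1}w_t$ of $a(U_v)$ and within $C\delta\sigma_{t-1}$ of $b(U_v)$. The exceptional probability is at most $C\exp(-N\delta^2/C)$.

A union bound over $v$ and $t$ shows that w.h.p.\ no exception occurs. Then, as long as $e_{t-1},e_t\leq1$, (\ref{AB}) and (\ref{three}) give
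\[
e_{t+1}\leq C(\delta+e_{t-1}+e_t)\frac{\sigma_{t-1}w_t}{w_{t+1}}\leq\frac C{\Lambda_t}(\delta+e_{t-1}+e_t)\ .
\]
By induction and (\ref{prod}), $e_t\leq\delta N^{o(1)}$ for all $t\leq n$, which proves (\ref{e}).

The left side of (\ref{qn}), divided by $N^2\sigma_n$, is an average over pairs of agents. By the empirical version of (\ref{cov}), so is the left side of (\ref{ecov}), divided by $w_{n-1}w_n$. By (\ref{e}), replacing $X$ by $\hat X$ changes these averages by $O(N^{-1/30})$. They then become averages of bounded functions of $(U_u,U_v)$, with variances $O(1/N)$ and with means $(1-1/N)q_n/\sigma_n$ and $(1-1/N)\Lambda_n$. Both means are at least $N^{-o(1)}$, by (\ref{three}) and (\ref{prod}). Chebyshev's inequality concludes the proof.
\end{proof}

\subsection{The last steps before consensus}

The approximation (\ref{e}) cannot be continued up to $T_N$, because most agents eventually have no closed channel at all. We must show directly that the few remaining closed channels do not cancel each other.

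We use the Kolmogorov--Rogozin inequality \cite{Ro} in the following form. For a real random variable $Y$ with finitely many values, let $Q(Y):=\max_y\PP\{Y=y\}$. If the $Y_i$ are independent variables of this kind, then
\begin{equation}
Q\Big(\sum_iY_i\Big)\leq C_0\Big(\sum_i\big(1-Q(Y_i)\big)\Big)^{-1/2}\label{KR}
\end{equation}
for an absolute constant $C_0$.

Write $Y:=X(n+1)$ and $\PP_n:=\PP(\,\cdot\,|\mathcal F_n)$. Under $\PP_n$ the $Y_v$ are independent, since they depend on disjoint sets of channels.

\begin{lemma}\label{anti}
On $\mathcal E_N$, for large $N$ and for all $v$ and $y$,
\[
\PP_n\{Y_v=y\}\leq1-\tfrac12N^{-1/2}\ ,\qquad\PP_n\{Y_v=\bar Y\}\leq CN^{-1/4}\ .
\]
\end{lemma}

\begin{proof}
Put $\beta:=\Lambda_n=N^{-o(1)}$. The channel $(u,v)$ is closed at time $n$ with probability $\pi_u:=k(X_u(n-1)-X_v(n-1))\leq C\sigma_{n-1}$.

Suppose first that $|y-\bar X(n)|\geq\beta w_n/8$. By (\ref{AB}), $Y_v=y$ forces $B_v\geq\beta/16$. By Markov's inequality and (\ref{scales}), this has probability at most $C\sigma_{n-1}/\beta\leq1/2$.

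Suppose now that $|y-\bar X(n)|<\beta w_n/8$. Let $S_v$ be the set of agents $u$ such that
\[
|X_u(n-1)-X_v(n-1)|\geq\beta w_{n-1}/8\quad\text{and}\quad|X_u(n)-\bar X(n)|\geq\beta w_n/8\ .
\]
The left side of (\ref{ecov}) does not change if $X_u(n-1)$ is replaced by $X_u(n-1)-X_v(n-1)$. Each term is then at most $4w_{n-1}w_n$, and at most $\beta w_{n-1}w_n/4$ if $u\notin S_v$. Hence $|S_v|\geq\beta N/16$, and
\[
\sum_{u\in S_v}\pi_u\geq C^{-1}N\beta^{1+\alpha}\sigma_{n-1}\geq N^{-1/2}\ .
\]
As $\max_u\pi_u\to0$, there is $S\subseteq S_v$ with $\gamma:=\sum_{u\in S}\pi_u\in[N^{-1/2},1/2]$.

The event $Y_v=y$ is the equation $\sum_u\omega_{u,v}(n)(X_u(n)-y)=0$, and $X_u(n)\neq y$ for $u\in S$. Condition on the channels coming from outside $S$. If the equation fails when all channels from $S$ are open, it fails with probability at least $1-\gamma$. Otherwise it fails whenever exactly one of them is closed, which has probability at least $\gamma(1-\gamma)$. This proves the first bound.

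For the second bound, write the event as $\sum_{u\neq v}Y_u=(N-1)Y_v$, condition on $Y_v$, and apply (\ref{KR}).
\end{proof}

\begin{proposition}\label{last}
As $N\to\infty$,
\[
\PP\{T_N\leq n+1\}\to0,\qquad\PP\{T_N\leq n+2\}-e^{-N^2q_n}\to0,\qquad\PP\{T_N\leq n+3\}\to1\ .
\]
\end{proposition}

\begin{proof}
We work under $\PP_n$ on $\mathcal E_N$. By Lemma \ref{anti}, the probability that $Y_1=\dots=Y_N$ is at most $(1-\frac12N^{-1/2})^{N-1}$. This gives the first limit.

The channels $\omega(n+1)$ are drawn from $X(n)$. Because of this lag they are independent of $Y$ under $\PP_n$. Each is closed with probability at most $C\sigma_n\leq CN^{-7/5}$. By (\ref{qn}), they are all open with probability
\[
\exp\big(-(1+o(1))N^2q_n\big)=e^{-N^2q_n}+o(1)\ ,
\]
and in that case $T_N\leq n+2$.

Otherwise, order the channels in some fixed way and condition on $(u,v)$ being the first closed one. Fix $v'\neq v$. With probability $1-O(N^{-2/5})$, no other channel into $v$ or $v'$ is closed. Then
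\[
X_v(n+2)=\frac{N\bar Y-Y_u}{N-1}\ ,\qquad X_{v'}(n+2)=\bar Y\ .
\]
These two opinions agree only if $Y_u=\bar Y$, which has probability $O(N^{-1/4})$ by independence and Lemma \ref{anti}. This gives the second limit.

Finally, let $\rho:=\max(\sigma_{n-1},N^{-4/5})$, so that $\rho^\alpha\leq N^{-4/5}$ by (\ref{scales}). At time $n$, each $NB_v$ is a sum of independent Bernoulli variables and has mean at most $CN\rho$. Since $N\rho\geq N^{1/5}$, Chernoff's bound gives $\max_vB_v\leq C\rho$ w.h.p. By (\ref{AB}), we then have
\[
W(Y)^\alpha\leq C\rho^\alpha\sigma_n\leq CN^{-11/5}\ .
\]
The channels $\omega(n+2)$ are drawn from $Y$, so they are all open with probability $1-O(N^{-1/5})$. In that case $T_N\leq n+3$.
\end{proof}

\paragraph{Proof of Theorem \ref{time}}
By (\ref{three}), (\ref{scales}) and (\ref{prod}), $N^2q_t\geq N^{3/5-o(1)}$ uniformly in $t\leq n-1$, and $N^2q_t\leq CN^{-1/5}$ for $t\geq n+1$. Hence (\ref{law}) follows from Proposition \ref{last}. Moreover,
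\[
\kappa\lambda^{j_N-1}\leq2\lambda^{-1/2}\log N\ ,\qquad\kappa\lambda^{j_N+1}\geq2\lambda^{1/2}\log N\ .
\]
By Theorem \ref{order}, $N^2q_{j_N-1}\to\infty$ and $N^2q_{j_N+1}\to0$, which gives the second statement.\ \rule{0.5em}{0.5em}

\paragraph{Proof of Theorem \ref{finite}}
Formula (\ref{law1}) follows from (\ref{law}) and the expansion of $\log q_t$ in Theorem \ref{two}.

Take $m$ from Theorem \ref{two}. We may assume $\varepsilon<\min(m,1-m)$. Choose $t_0$ such that $z_t(m-\varepsilon)\leq\varepsilon/10$ and $z_t(m+\varepsilon)\geq1-\varepsilon/10$ for $t\geq t_0$. W.h.p.\ there are ranks below $m-\varepsilon$ and above $m+\varepsilon$, $T_N-3\leq n$, and (\ref{e}) holds. Then, for $t\leq n$,
\[
X_v(t)=c_t+w_t\big(z_t(U_v)+O(N^{-1/30})\big)
\]
with $c_t$ independent of $v$. Since $z_t$ is non-decreasing with values in $[0,1]$, the claim follows.\ \rule{0.5em}{0.5em}

\section{Very large system evolution}\label{large}

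\subsection{One step in rescaled variables}

For $\xi\in[0,1]$ let
\[
H_t(\xi):=\Cov\big(\mathbf 1_{\{z_{t-1}>\xi\}},z_t\big)\ .
\]
By Fubini's theorem, for every absolutely continuous $f$,
\begin{equation}
\Cov(f\circ z_{t-1},z_t)=\int_0^1f'H_t\ ;\qquad\text{in particular}\qquad\Lambda_t=\int_0^1H_t\ .\label{hoef}
\end{equation}
Define the operator $K$ by $Kh:=2h$ if $\alpha=1$, and by
\[
Kh(\xi):=\alpha(\alpha-1)\int_0^1|\xi-\eta|^{\alpha-2}h(\eta)\,d\eta\qquad\text{if }\alpha>1\ .
\]

\begin{lemma}\label{step}
For every $t\geq0$, $x_t$ is right-continuous, non-decreasing and non-constant, and $w_{t+1}\leq(1-p(1))w_t$. There is a strictly increasing Lipschitz bijection $f_t$ of $[0,1]$ such that $z_{t+1}=f_t\circ z_{t-1}$ and, almost everywhere,
\begin{equation}
w_{t+1}f_t'=e^{O(w_{t-1})}\,c\,w_tw_{t-1}^\alpha\,(KH_t+R_t)\ .\label{der}
\end{equation}
Here $R_t=0$ if $\alpha>1$, and $0\leq R_t\leq Cw_{t-1}\Lambda_t$ if $\alpha=1$.
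\end{lemma}

\begin{proof}
We argue by induction, assuming that $x_{t-1}$ and $x_t$ have the stated properties. Then $H_t>0$ on $(0,1)$.

Extend $\psi$ to an even function on $[-1,1]$, which is convex and Lipschitz. Let $\rho_x$ be the probability density on $(0,1)$ proportional to $e^{-\psi(x_{t-1}(s)-x)}$, so that $F_t(x)=\int x_t\rho_x$. Since $\rho_x\geq p(1)$, we get $w_{t+1}\leq(1-p(1))w_t$.

The function $F_t$ is Lipschitz. Let $x=\inf x_{t-1}+w_{t-1}\xi$ with $\xi\in(0,1)$, and suppose that $x$ is not one of the countably many atoms of the law of $x_{t-1}$. Put $g(s):=\psi'(x_{t-1}(s)-x)$. Differentiating under the integral sign,
\[
F_t'(x)=\frac12\iint\big(g(s)-g(s')\big)\big(x_t(s)-x_t(s')\big)\rho_x(s)\rho_x(s')\,ds\,ds'\ .
\]
By convexity of $\psi$, $g$ is non-decreasing, so the integrand is non-negative. Since $\rho_x=e^{O(w_{t-1})}$, it follows that
\[
F_t'(x)=e^{O(w_{t-1})}w_t\Cov(g,z_t)\ .
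\]
If $\alpha>1$, $\psi'$ is absolutely continuous. If $\alpha=1$, it is the sum of a Lipschitz function and a jump of size $2c$ at the origin. As $g=\psi'(w_{t-1}(z_{t-1}-\xi))$, (\ref{hoef}) gives
\[
\Cov(g,z_t)=2cH_t(\xi)\mathbf 1_{\{\alpha=1\}}+w_{t-1}\int_0^1\psi''\big(w_{t-1}|\eta-\xi|\big)H_t(\eta)\,d\eta\ .
\]
By Assumption \ref{ap}, this is $e^{O(w_{t-1})}cw_{t-1}^{\alpha-1}(KH_t+R_t)(\xi)$, which is positive. So $F_t$ is continuous and strictly increasing on $[\inf x_{t-1},\sup x_{t-1}]$, and $x_{t+1}$ has the stated properties. It remains to take
\[
f_t(\xi):=\frac{F_t(\inf x_{t-1}+w_{t-1}\xi)-\inf x_{t+1}}{w_{t+1}}\ .
\]
\end{proof}

We have $\int KH_t=\int H_t\,K1$, where $K1(\eta)=\alpha(\eta^{\alpha-1}+(1-\eta)^{\alpha-1})\asymp1$. Integrating (\ref{der}) over $[0,1]$ therefore yields
\begin{gather}
w_{t+1}=e^{O(w_{t-1})}\,c\,w_tw_{t-1}^\alpha\int_0^1KH_t\asymp\Lambda_tw_tw_{t-1}^\alpha\ ,\label{wrec}\\
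f_t'=e^{O(w_{t-1})}\,\frac{KH_t+R_t}{\int_0^1KH_t}\ .\label{fprime}
\end{gather}
From now on $\varepsilon_t:=Cw_{t-1}$ with $C$ large enough. By Lemma \ref{step}, $\sum_t\varepsilon_t<\infty$.

\subsection{Asymptotic estimate of $w_t$}

\begin{lemma}\label{Lambda}
If $\alpha=1$, then $\Lambda_t$ converges to some $\Lambda>0$, and
\[
V_t:=\int_0^1\big(H_t/\Lambda_t-1\big)^2\to0\ .
\]
For every $\alpha\geq1$, $\Lambda_t\geq e^{-C\alpha^{t/2}}$.
\end{lemma}

\begin{proof}
Let $\alpha=1$. By (\ref{hoef}) and (\ref{fprime}),
\[
\Lambda_{t+1}=\int_0^1f_t'H_t\geq\frac{e^{-\varepsilon_t}}{\Lambda_t}\int_0^1H_t^2=e^{-\varepsilon_t}\Lambda_t(1+V_t)\ .
\]
So $\Lambda_t\exp(\sum_{j<t}\varepsilon_j)$ is positive, non-decreasing and bounded. Hence $\Lambda_t\to\Lambda>0$, and consequently $V_t\to0$.

Let $\alpha>1$ and $\theta:=\max(1,\alpha-1)<\alpha$. For $0\leq\xi_1<\xi_2\leq1$, (\ref{fprime}) gives
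\[
f_t(\xi_2)-f_t(\xi_1)\geq C^{-1}\inf_{\eta\in[0,1]}\int_{\xi_1}^{\xi_2}|\xi-\eta|^{\alpha-2}d\xi\geq C^{-1}(\xi_2-\xi_1)^\theta\ .
\]
Fix $s_1<s_2$ with $z_0(s_1)<z_0(s_2)$, and put $d_t:=z_t(s_2)-z_t(s_1)$. Then $d_{t+1}\geq C^{-1}d_{t-1}^\theta$, whence $-\log d_t\leq C\alpha^{t/2}$. Finally, $\Lambda_t\geq s_1(1-s_2)d_{t-1}d_t$ by (\ref{cov}).
\end{proof}

\begin{lemma}\label{rec}
Let $\ell_{t+1}=\ell_t+\alpha\ell_{t-1}+r_t$ with $r_t=O(\alpha^{t/2})$. Then $\ell_t=\kappa\lambda^t+O(\alpha^{t/2})$ for some real $\kappa$. If $\alpha=1$ and $r_t\to0$, the remainder is $o(1)$.
\end{lemma}

\begin{proof}
The characteristic roots are $\lambda$ and $\lambda_-:=1-\lambda$, and $|\lambda_-|<\sqrt\alpha<\lambda$. Variation of constants gives, for some $\kappa$ and $\kappa_-$,
\[
\ell_t=\kappa\lambda^t+\kappa_-\lambda_-^t-\frac1{\lambda-\lambda_-}\Big(\sum_{j\geq t}r_j\lambda^{t-j}+\sum_{0\leq j<t}r_j\lambda_-^{t-j}\Big)\ ,
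\]
and both statements follow.
\end{proof}

\paragraph{Proof of Theorem \ref{order}}
The first two estimates in (\ref{three}) are (\ref{wrec}) and Lemma \ref{Lambda}. By (\ref{k}),
\[
q_t\asymp w_t^\alpha\iint|z_t(s)-z_t(s')|^\alpha\,ds\,ds'\ .
\]
By (\ref{cov}), $\iint|z_t(s)-z_t(s')|\geq\Lambda_t$, so the third estimate follows from Jensen's inequality.

By (\ref{three}), Lemma \ref{rec} applies to $\ell_t:=-\alpha\log w_t$, and $-\log q_t=\ell_t+O(\alpha^{t/2})$. It remains to see that $\kappa>0$. We have $w_{t+1}\leq Cw_tw_{t-1}^\alpha$. With this constant, $y_t:=\ell_t-\log C$ satisfies $y_{t+1}\geq y_t+\alpha y_{t-1}$ and tends to infinity. Once two consecutive terms are positive, induction bounds $y_t$ below by a positive multiple of $\lambda^t$.\ \rule{0.5em}{0.5em}

\subsection{Emergence of two parties}

Let $\nu_t$ be the probability measure on $(0,1)$ with distribution function $z_t$. Thus $\nu_t((s,s'])$ is the share of the diameter taken by the gap between the agents of ranks $s$ and $s'$. The first claim of Theorem \ref{two} says that $\nu_t\to\delta_m$ weakly. We regard the $\nu_t$ as measures on the compact interval $[0,1]$.

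Let
\[
G(s,s'):=s\wedge s'-ss'=\Cov\big(\mathbf 1_{[s,1)},\mathbf 1_{[s',1)}\big)\ ,\qquad G\nu(s):=\int G(s,s')\,\nu(ds')\ .
\]
For a probability measure $\nu$, the function $G\nu$ is concave and $0\leq G\nu(s)\leq s(1-s)$. Its right derivative is
\begin{equation}
(G\nu)'(s)=1-\int s'\,\nu(ds')-\nu([0,s])\ .\label{Gder}
\end{equation}
Weak convergence of the measures implies uniform convergence of the functions $G\nu$.

For $\xi\in(0,1)$ put $\iota(\xi):=\inf\{s:z_{t-1}(s)>\xi\}$. Then
\begin{equation}
H_t=(G\nu_t)\circ\iota\ .\label{HG}
\end{equation}
The set $\{\xi:\iota(\xi)\leq s\}$ is an interval with endpoints $0$ and $z_{t-1}(s)$. Therefore $\iota$ maps Lebesgue measure to $\nu_{t-1}$, and maps $f_t'(\xi)\,d\xi$ to $\nu_{t+1}$.

In the rest of this subsection $\alpha=1$ and $\mu$ has no atoms. Then $z_0$, and hence every $z_t$, is strictly increasing, so every $\nu_t$ charges every non-degenerate interval. Put $h_t:=G\nu_t/\Lambda_t$. By (\ref{fprime}) and (\ref{HG}) we obtain the announced replicator equation:
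\begin{equation}
\nu_{t+1}=D_t\,\nu_{t-1}\ ,\qquad e^{-\varepsilon_t}h_t\leq D_t\leq e^{\varepsilon_t}(h_t+\varepsilon_t)\ .\label{repl}
\end{equation}
Moreover, $\int h_t\,d\nu_{t-1}=1$ and $\int(h_t-1)^2d\nu_{t-1}=V_t$. By Lemma \ref{Lambda}, in total variation,
\begin{equation}
\|\nu_{t+1}-\nu_{t-1}\|\to0\ .\label{TV}
\end{equation}

Let $\eta:=\Lambda/2$ and $I:=[\eta,1-\eta]$. The function $h_t$ is concave and non-negative, and its maximum is at least one, so $h_t\geq\eta$ on $I$. Hence $D_t=e^{O(\varepsilon_t)}h_t$ on $I$. It follows that there is $M<\infty$ such that, for all $i<j$ of the same parity,
\begin{equation}
M^{-1}\Pi_{i,j}\leq\frac{d\nu_j}{d\nu_i}\leq M\,\Pi_{i,j}\quad\text{on }I\ ,\qquad\Pi_{i,j}:=h_{i+1}h_{i+3}\cdots h_{j-1}\ .\label{Pi}
\end{equation}

\begin{lemma}\label{dirac}
Every weak limit point of $(\nu_t,\nu_{t+1})$ has the form $(\delta_a,\delta_b)$, with $a,b\in[\Lambda,1-\Lambda]$ and $G(a,b)=\Lambda$.
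\end{lemma}

\begin{proof}
Let $(\nu_t,\nu_{t+1})\to(\nu,\nu')$ along a subsequence. By (\ref{TV}), also $\nu_{t+2}\to\nu$. Since $V_{t+1}$ and $V_{t+2}$ tend to zero,
\begin{equation}
G\nu'=\Lambda\ \text{ on }\supp\nu\ ,\qquad G\nu=\Lambda\ \text{ on }\supp\nu'\ .\label{eq}
\end{equation}
As these two functions are bounded by $s(1-s)$, both supports lie in $[\Lambda,1-\Lambda]$.

We claim that both supports are intervals. Let $\eta<s_1<s_2<1-\eta$, and apply (\ref{Pi}) with $j=t$ and $i\in\{-1,0\}$, so that $\nu_i=\nu_0$. The supremum of $\Pi_{i,t}$ on $(\eta,s_1)$ is at least $M^{-1}\nu_t((\eta,s_1))$, and similarly on $(s_2,1-\eta)$. Since $\Pi_{i,t}$ is log-concave, on $[s_1,s_2]$ it is no smaller than the lesser of these two suprema. Therefore
\[
\nu_t([s_1,s_2])\geq M^{-2}\,\nu_0([s_1,s_2])\,\min\big\{\nu_t((\eta,s_1)),\ \nu_t((s_2,1-\eta))\big\}\ .
\]
By the portmanteau theorem this inequality passes to $\nu$ and to $\nu'$. Since $\nu_0([s_1,s_2])>0$, the claim follows.

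Suppose that $\supp\nu=[s_1,s_2]$ with $s_1<s_2$. By (\ref{eq}) and (\ref{Gder}), for $s\in(s_1,s_2)$ the mass $\nu'([0,s])$ equals the constant $1-\int s'\nu'(ds')\in(0,1)$. So $\nu'$ has mass on both sides of $(s_1,s_2)$ and none inside, contrary to the claim. Hence $\nu$ is a Dirac mass, and in the same way so is $\nu'$. Now (\ref{eq}) gives $G(a,b)=\Lambda$.
\end{proof}

Let $m_t:=\int s\,\nu_t(ds)$. Lemma \ref{dirac} and (\ref{TV}) give
\begin{equation}
\int|s-m_t|\,\nu_t(ds)\to0\ ,\qquad G(m_t,m_{t+1})\to\Lambda\ ,\qquad m_{t+2}-m_t\to0\ .\label{mt}
\end{equation}
The lag still leaves open the possibility that even and odd times select different gaps. The next lemma excludes it.

\begin{lemma}\label{sync}
$m_{t+1}-m_t\to0$.
\end{lemma}

\begin{proof}
Otherwise $(m_{t_k},m_{t_k+1})\to(a,b)$ with $a\neq b$ along a subsequence. Replacing $t_k$ by $t_k+1$ if necessary, we may assume $a<b$. Put
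\[
d:=(b-a)/4\ ,\qquad s_*:=(a+b)/2\ ,\qquad Q:=[a-d,a+d]\times[b-d,b+d]\ .
\]
Let $t_k'\leq\infty$ be the first $t>t_k$ of the same parity as $t_k$ such that $(m_t,m_{t+1})\notin Q$.

For $t_k\leq j\leq t_k'+1$, (\ref{mt}) shows that $\nu_j$ gives mass $1-o(1)$ to $[0,s_*)$ if $j-t_k$ is even, and to $(s_*,1]$ if $j-t_k$ is odd. Also $\Lambda-o(1)\leq m_j\leq1-\Lambda+o(1)$. Here $o(1)\to0$ as $k\to\infty$, uniformly in $j$. By (\ref{Gder}), for large $k$ and these $j$,
\begin{equation}
\begin{aligned}
(G\nu_j)'&\geq\Lambda/2&&\text{on }[0,s_*]&&\text{if }j-t_k\text{ is odd},\\
(G\nu_j)'&\leq-\Lambda/2&&\text{on }[s_*,1)&&\text{if }j-t_k\text{ is even}.
\end{aligned}\label{slopes}
\end{equation}

Suppose that $t_k'=\infty$ for one such $k$. By (\ref{slopes}) and $G\nu_j\leq1/4$, each factor of $\Pi_{t_k,j}$ is increasing on $[0,s_*]$, and its value at $a+\frac74d$ is at least $1+\Lambda d/2$ times its value at $a+\frac32d$. By (\ref{Pi}), as $j\to\infty$ with $j-t_k$ even,
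\[
\frac{\nu_j([a+\frac74d,\,s_*])}{\nu_j([\eta,\,a+\frac32d])}\to\infty\ .
\]
This is absurd, because the denominator tends to one.

So $t_k'<\infty$ for all large $k$. By (\ref{mt}), along a further subsequence $(m_{t_k'},m_{t_k'+1})$ converges to a point $(a',b')$ on the boundary of $Q$, with $G(a',b')=\Lambda$. By (\ref{slopes}), $\Pi_{t_k,t_k'}$ is increasing on $[0,s_*]$. Hence, for $0<\delta<\eta$, (\ref{Pi}) gives
\[
\nu_{t_k'}([\eta,a-\delta))\leq M^2\,\frac{\nu_{t_k}([\eta,a-\delta))}{\nu_{t_k}([a-\delta,s_*])}\to0\ .
\]
Thus $a'\geq a$. In the same way, $\Pi_{t_k+1,t_k'+1}$ is decreasing on $[s_*,1]$, and this gives $b'\leq b$. Since $a'<b'$ and $(a',b')\neq(a,b)$,
\[
\Lambda=a'(1-b')>a(1-b)=\Lambda\ ,
\]
a contradiction.
\end{proof}

\paragraph{Proof of Theorem \ref{two}}
By Lemma \ref{sync} and (\ref{mt}), $m_t(1-m_t)\to\Lambda$. So $m_t$ has at most two limit points. As its increments tend to zero, it converges to some $m$ with $m(1-m)=\Lambda>0$. Hence $\nu_t\to\delta_m$, which is the first claim.

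By (\ref{wrec}), $w_{t+1}\sim2c\Lambda w_tw_{t-1}$. By (\ref{k}),
\[
q_t\sim cw_t\iint|z_t(s)-z_t(s')|\,ds\,ds'\sim2c\Lambda w_t\ .
\]
Therefore $q_{t+1}\sim q_tq_{t-1}$. Lemma \ref{rec}, applied to $\ell_t=-\log q_t$, concludes the proof.\ \rule{0.5em}{0.5em}

\subsection{Limit profiles for $\alpha>1$}

\paragraph{Proof of Theorem \ref{alpha}}
If $\alpha=2$, then $KH_t$ is constant, and (\ref{fprime}) gives $f_t'=e^{O(w_{t-1})}$. Since $\sum_tw_t<\infty$, the compositions of the $f_t$ along each parity are uniformly bi-Lipschitz and converge uniformly. This proves the second statement.

Let now $\mu$ be symmetric. By induction from (\ref{mf}), $z_t(1-s)=1-z_t(s)$ and $H_t(1-\xi)=H_t(\xi)$ almost everywhere, and $f_t(1/2)=1/2$. By (\ref{HG}), $H_t$ is a concave function of a monotone one, so its superlevel sets are intervals. Hence $H_t$ is almost everywhere a mixture of indicators of intervals centred at $1/2$.

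Use the coordinate $y=2\xi-1$, and let $\hat f_t(y):=2f_t(\frac{1+y}2)-1$ for $y\in[0,1]$. In this coordinate, the image under $K$ of the indicator of $[-r,r]$, $0<r\leq1$, is a positive multiple of $g_r'$, where
\[
g_r(y):=\frac{(y+r)^\alpha-|y-r|^\alpha}{(1+r)^\alpha-(1-r)^\alpha}\ .
\]
By (\ref{fprime}), $\hat f_t'=e^{O(w_{t-1})}\bar g_t'$ for some average $\bar g_t$ of the functions $g_r$. Both $\hat f_t$ and $\bar g_t$ fix $0$ and $1$, so
\begin{equation}
\hat f_t\geq e^{-\varepsilon_t}\bar g_t\ ,\qquad1-\hat f_t\geq e^{-\varepsilon_t}(1-\bar g_t)\ .\label{gbar}
\end{equation}

With $g_0(y):=y^{\alpha-1}$, the map $(r,y)\mapsto g_r(y)$ is continuous on $[0,1]^2$. For $r>0$, $g_r$ is $C^1$, and for $y\neq r$ the second derivative $g_r''(y)$ has the sign of $(y+r)^{\alpha-2}-|y-r|^{\alpha-2}$. So every $g_r$, $r\in[0,1]$, is strictly concave if $\alpha<2$ and strictly convex if $\alpha>2$.

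Fix $s>1/2$ and put $y_t:=2z_t(s)-1$. Since $z_t$ is strictly increasing, $y_t\in(0,1)$. Moreover $y_{t+1}=\hat f_t(y_{t-1})$.

If $\alpha<2$, the function $g:=\min_rg_r$ is continuous and $g(y)>y$ on $(0,1)$. By (\ref{gbar}),
\[
y_{t+1}\geq e^{-\varepsilon_t}g(y_{t-1})\geq e^{-\varepsilon_t}y_{t-1}\ .
\]
So along each parity $y_t$ converges to a limit $y>0$ with $y\geq g(y)$. Hence $y=1$.

If $\alpha>2$, the function $g:=\max_rg_r$ is continuous and $g(y)<y$ on $(0,1)$. By (\ref{gbar}),
\[
1-y_{t+1}\geq e^{-\varepsilon_t}\big(1-g(y_{t-1})\big)\geq e^{-\varepsilon_t}(1-y_{t-1})\ .
\]
So along each parity $y_t$ converges to a limit $y<1$ with $y\leq g(y)$. Hence $y=0$.

The remaining ranks follow by symmetry and monotonicity.\ \rule{0.5em}{0.5em}

\end{document}
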